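# Uniformity Linearizes Masked Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a uniformity term to the loss of masked pretraining (MPT) improves linear probing considerably, while in-domain fine-tuning barely changes. This gain is usually attributed to the removal of dimensional collapse. However, a flat feature spectrum does not by itself make any label linearly separable. In this paper, we prove that uniformity-enhanced MPT (U-MPT) turns nonlinear heads into linear ones. We assume a lower Lipschitz bound on the decoder and normalize the features in mean square. For every data distribution and masking strategy, the mean classifier of any sufficiently wide near-minimizer then competes with all Lipschitz heads on the Bayes reconstruction. The result covers pixel-wise and cross-entropy losses, and it needs neither conditional independence nor graph connectivity. The required width is linear in the smallest dimension at which any representation linearizes these heads. We also show that wide U-MPT is exactly spectral contrastive learning on an optimal graph that it selects itself. Finally, we give a label-free tuning rule based on the stable rank. On every distribution, it makes the probe minimax optimal for Lipschitz regression among all learners, up to a universal constant for tasks with many outputs and up to a logarithmic factor otherwise.

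## 1 Introduction

Masked pretraining learns representations by predicting the hidden part of a sample from its visible part (Devlin et al., 2019; He et al., 2022). Its encoders fine-tune very well, but their frozen features are comparatively hard to classify with a linear head. Zhang et al. (2022, 2026) narrowed this gap with U-MPT, which penalizes the squared similarity between the features of independent samples. With ViT-Base on ImageNet-100, the penalty raises linear probing from 61.2% to 67.5%, while fine-tuning moves from 86.9% to 86.8%.

The reason for this gain is not understood. Linear separability is invariant under invertible linear maps, so whitening the features does not change which labels are linearly separable. To help in this sense, the penalty must make the encoder compute new functions. Since it sees neither labels nor positive pairs, there is no evident reason why these functions should be useful. The existing guarantee does not answer the question. It contains the entire pretraining loss, including the irreducible uncertainty of the masked view, multiplied by $128L$, where $L$ is the distortion of the decoder (Zhang et al., 2026, Appendix A.5).

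In this paper, we identify a mechanism. The decoder limits how quickly the features may vary, and the uniformity term asks for many feature directions within this limit. If a slowly varying function is missing from the features, moving energy from the leading direction into that function respects the limit and improves uniformity. Hence no such function is missing at an optimum. For a one-hot label $Y$, the Bayes reconstruction $h^\star$ and the mean probe $s_f$, we obtain

$$
\|Y-s_f\|\le \inf_\psi\Big\{\|Y-\psi\circ h^\star\|+\frac{2\,\mathrm{Lip}(\psi)}{\sqrt L}\Big\}+\sqrt\varepsilon ,
$$

where $\varepsilon$ accounts for finite width and imperfect optimization. The rest of the paper proceeds as follows:

- In Section 2, we review related work, and in Section 3, we set up the problem.
- In Section 4, we prove the bound above, determine a sufficient width, and derive guarantees for classification.
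- In Section 5, we show that U-MPT is exactly contrastive learning on an optimal graph.
- In Section 6, we show with a toy model that masking and uniformity are both needed. We also treat deep ReLU encoders and per-sample normalization.
- In Section 7, we propose a label-free tuning rule and prove that it attains the minimax risk of each distribution.

## 2 Related Work

*Uniformity Regularization in Practice.* Wang and Isola (2020) separated contrastive learning into alignment and uniformity. Zhang et al. (2022, 2026) attached the uniformity term to masked reconstruction, and Wang and He (2025) used a similar term in diffusion models. Garrido et al. (2023) observed that effective rank predicts downstream accuracy. Balestriero and LeCun (2025) argued that isotropic Gaussian embeddings are optimal for probing. We ask which functions such a regularizer puts into the span of the features.

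*Theoretical Understandings of Linear Probing.* Lee et al. (2021) analyze reconstruction under approximate conditional independence, and Tosh et al. (2021) analyze contrastive features under multi-view redundancy. HaoChen et al. (2021) bound the error through the spectrum of an augmentation graph, and HaoChen and Ma (2023) incorporate the function class. The closest optimality result is due to Johnson et al. (2023): for a given augmentation graph, contrastive eigenfunctions are an optimal basis for linear prediction of nearly view-invariant functions. We are given no positive pairs, and we compare with nonlinear learners as well. Recent work on masking studies linear recovery of latent features (Medina Moreira et al., 2026) and identifiability (Cai and Shi, 2026). To our knowledge, no earlier result shows that uniformity without positive pairs linearizes nonlinear heads.

*Related Techniques.* Our exchange argument is in the spirit of the equivalence theorem for optimal designs (Kiefer and Wolfowitz, 1960). Section 5 adapts the duality between maximum variance unfolding and fastest mixing (Sun et al., 2006). Section 7 follows the principle that linear estimators are nearly minimax over quadratically convex classes (Donoho et al., 1990), and its proof uses Assouad's method and random sign projections (Tsybakov, 2009; Achlioptas, 2003). Risk bounds for Lipschitz regression are usually stated through a doubling dimension (Gottlieb et al., 2017). We obtain upper and lower bounds for each individual distribution.

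## 3 Mathematical Formulation for Uniformity-enhanced Masked Pretraining

A random mask splits a natural sample into an unmasked view $x=x_1$ and a masked view $x_2$. The data and mask distributions are arbitrary. As in Zhang et al. (2026), the set $\mathcal X$ of unmasked views is finite, though its size $N$ may be exponentially large. Let $\mu$ be the law of $x$, with full support. We write $|\cdot|$ for the Euclidean norm, $\langle u,v\rangle=\mathbb E\,u^\top v$ and $\|u\|^2=\langle u,u\rangle$.

### 3.1 Pixel-wise and Cross-Entropy Losses

A reconstruction is a map $h$ from $\mathcal X$ to a fixed closed subset of the unit ball of $\mathbb R^D$. We use one property of the loss: its minimizer $h^\star$, the *Bayes reconstruction*, satisfies

$$
\mathcal L_{\rm MPT}(h)-\mathcal L_{\rm MPT}(h^\star)\ge\|h-h^\star\|^2. \tag{1}
$$

For the pixel-wise loss $\mathbb E|h(x)-\hat x_2|^2$ with a normalized target $\hat x_2$, we have $h^\star(x)=\mathbb E[\hat x_2\mid x]$, and (1) is an equality. For the cross-entropy averaged over $n_2$ masked tokens, we represent the predicted distributions $p_1,\dots,p_{n_2}$ by the unit vector $h=(\sqrt{p_j/n_2})_j$. Then (1) follows from $\mathrm{KL}(p\,\|\,q)\ge|\sqrt p-\sqrt q|^2$.

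### 3.2 The U-MPT Objective

Let $f:\mathcal X\to\mathbb R^k$ be the encoder, $g$ the decoder, and $h=g\circ f$. For $\lambda>0$ and independent views $x,x^-$, the objective is

$$
\mathcal L_{\text{U-MPT}}(f,h)=\mathcal L_{\rm MPT}(h)+\lambda U(f),\qquad U(f)=\mathbb E\big(f(x)^\top f(x^-)\big)^2 .
$$

Zhang et al. (2026) assume normalized features and a bi-Lipschitz decoder. Their proofs use these two assumptions through

$$
\|f\|=1,\qquad |f(x)-f(x')|^2\le L\,|h(x)-h(x')|^2\quad\text{for all }x,x', \tag{2}
$$

where $L\ge1$. We take (2) as our model and call such a pair $(f,h)$ *admissible*. A *$\delta$-minimizer* is an admissible pair whose objective is within $\delta$ of the infimum at width $k$.

Requiring $h$ to be a function of $f$ does not change this infimum. An upper Lipschitz bound on the decoder adds an explicit error term. Both facts are proved in Appendix A.4. Per-sample normalization is treated in Section 6.3.

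### 3.3 Probes and the Linear Dimension

Define the operator $(T\varphi)(x)=\mathbb E_{x'}[f(x)^\top f(x')\varphi(x')]$, acting on each coordinate of $\varphi$. Its nonzero eigenvalues are those of $\Sigma=\mathbb E ff^\top$. Write the eigenvalues of $\Sigma$ as $\kappa=\kappa_1\ge\dots\ge\kappa_k$. They sum to one, and $U(f)=\|T\|_{\rm HS}^2=\sum_i\kappa_i^2$. We measure collapse by the *stable rank* $r=1/\kappa$.

For a target $Y\in\mathbb R^c$, the *mean probe* is

$$
s_f(x)=r\,\mathbb E[Yf^\top]\,f(x).
$$

When $Y$ is the one-hot vector of a label $y$, the rule $p_f=\arg\max s_f$ is the mean classifier with classes weighted by their frequencies.

The *linear dimension* $M(\varepsilon)$ is the smallest dimension of a space $V$ of functions on $\mathcal X$ such that

$$
\|\psi\circ h^\star-P_V(\psi\circ h^\star)\|^2\le\varepsilon
$$

for every 1-Lipschitz map $\psi$ from $\mathbb R^D$ to any Euclidean space. Here $P_V$ is the orthogonal projection. Thus no representation of smaller width, however obtained, linearizes all these heads to accuracy $\varepsilon$.

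**Proposition 1.** *Either of the following conditions implies $M(\varepsilon)\le J$.*

*(a) The mean squared distance from $h^\star(x)$ to some set of $J$ points is at most $\varepsilon$.*

*(b) Some symmetric law of pairs $(x,x^+)$, with marginals $\mu$ and normalized adjacency eigenvalues $\nu_1\ge\nu_2\ge\cdots$, satisfies $\nu_{J+1}<1$ and $\mathbb E|h^\star(x)-h^\star(x^+)|^2\le2\varepsilon(1-\nu_{J+1})$.*

The graph in (b) need not be known to the learner. For example, if $h^\star$ maps the views bijectively to a uniform point of $\{\pm1\}^d/\sqrt d$, resampling one coordinate gives $M(\varepsilon)\le(d+1)^{1/\varepsilon}$. The linear dimension can therefore be polynomial when covering numbers are exponential.

## 4 Uniformity Turns Lipschitz Heads into Linear Probes

In Section 4.1, we show that an optimal encoder cannot omit a slowly varying function. In Section 4.2, we bound the width this requires and deduce guarantees for classification.

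### 4.1 A Missing Function Can Be Exchanged for Uniformity

**Lemma 2.** *Let $(f,h)$ be a $\delta$-minimizer. Let $\varphi:\mathcal X\to\mathbb R^c$ satisfy $\|\varphi\|\le1$ and $|\varphi(x)-\varphi(x')|\le\ell|h(x)-h(x')|$ for all $x,x'$. Then*

$$
\langle\varphi,(I-rT)\varphi\rangle\le\frac{\ell^2}{L}+\xi,\qquad \xi:=\Big(\frac{4cr}{k}+\frac{2r^2\delta}{\lambda}\Big)^{1/2}.
$$

*Proof Sketch.* Append $\sqrt t\,\varphi$ to the features, and remove energy $t(\|\varphi\|^2-\ell^2/L)$ from the leading principal component. The total energy and the Lipschitz bound $L$ both grow by the factor $1+t\ell^2/L$, so rescaling restores (2). To first order, $U$ falls by at least $2\kappa t\,(\langle\varphi,(I-rT)\varphi\rangle-\ell^2/L)$. At finite width, we make room by deleting the $c$ weakest coordinates.

Since $0\preceq I-rT\preceq I$, the lemma places $\varphi$ near the leading eigenspaces of $T$. This is why averaging the features of each class is enough.

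**Theorem 3.** *Let $(f,h)$ be a $\delta$-minimizer with $\lambda+\delta\le1/L$. For every target $Y\in\mathbb R^c$ with $|Y|\le1$ and every $\ell$-Lipschitz head $\psi:\mathbb R^D\to\mathbb R^c$,*

$$
\|Y-s_f\|\le\|Y-\psi\circ h^\star\|+\frac{2\ell}{\sqrt L}+\sqrt\xi .
$$

One encoder satisfies this bound for all targets and all heads at once. The error of the nonlinear head has coefficient one, and the irreducible reconstruction loss does not appear. The theorem also limits $\lambda$ from both sides. A small $\lambda$ magnifies the optimization error, while a large $\lambda$ allows the reconstruction to drift from $h^\star$.

### 4.2 Theoretical Guarantees on Downstream Classification

The term $\xi$ is small only when the width exceeds the stable rank by a sufficient factor. We now bound the stable rank in terms of the data.

**Theorem 4.** *Let $\lambda\le1/(4L)$ and $M=M(1/(16L))$. Every $\delta$-minimizer with $\delta\le\lambda/4$ has $r\le3M$. Consequently, if $0<\varepsilon\le1$ and*

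$$
k\ge\frac{24\,cM}{\varepsilon^2},\qquad \delta\le\frac{\lambda\varepsilon^2}{36M^2},
$$

*then Theorem 3 holds with $\xi\le\varepsilon$, and for every one-hot $Y$ and every $\ell$-Lipschitz $\psi$,*

$$
\Pr(p_f(x)\ne y)\le6\|Y-\psi\circ h^\star\|^2+\frac{24\ell^2}{L}+6\varepsilon. \tag{3}
$$

*Moreover, some linear probe $s$ on at most $6M$ leading principal components of $f$ satisfies $\|Y-s\|\le\|Y-\psi\circ h^\star\|+3\ell/\sqrt L+\sqrt{2\varepsilon}$.*

Thus, if any $M$-dimensional representation linearizes the Lipschitz heads, U-MPT finds one of dimension at most $6M$ with comparable accuracy. The coefficient $\lambda=1/(4L)$ used in the analysis of Zhang et al. (2026) is allowed.

**Corollary 5.** *Assume the conditions on $\lambda$, $k$ and $\delta$ in Theorem 4.*

*(a) If sets $A_1,\dots,A_c\subset\mathbb R^D$ are pairwise at distance at least $\gamma$ and $\Pr(h^\star(x)\notin A_y)\le\alpha$, then*

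$$
\Pr(p_f(x)\neq y)\le12\alpha+\frac{48}{\gamma^2L}+6\varepsilon .
$$

*(b) Suppose the loss is the cross-entropy of the whole masked view, treated as one token. If $y$ can be predicted from each of the two views with error at most $\alpha$, then*

$$
\Pr(p_f(x)\neq y)\le36\alpha+\frac{24}{L}+6\varepsilon .
$$

In (a), the classes may have any shape and any number of components. In (b), the only assumption on the label is a small mask-induced label error, which is a redundancy condition of the kind used by Tosh et al. (2021). Neither bound contains residual eigenvalues. Connectivity enters only through $M$, by Proposition 1. For natural samples, a vote over masks at most doubles these errors.

## 5 U-MPT Performs Exact Contrastive Learning

Zhang et al. (2026) bound the U-MPT loss from below by a spectral contrastive loss. A lower bound does not identify the minimizers, so we now establish an exact relation.

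Let $\mathcal A$ be a symmetric law of pairs with marginals $\mu$ and eigenvalues $\nu_i$, and let $\tau>0$. Define

$$
\mathcal L_{\mathcal A,\tau}(u)=\tau\,\mathbb E_{\mathcal A}|u(x)-u(x^+)|^2-2\|u\|^2+U(u).
$$

For $\tau=1$, this is the spectral contrastive loss of HaoChen et al. (2021). Also define

$$
\mathrm{len}(\mathcal A,\tau)=\tau\,\mathbb E_{\mathcal A}|h(x)-h(x^+)|^2,\qquad \mathrm{slow}(\mathcal A,\tau)=\sum_i\big(1-\tau(1-\nu_i)\big)_+^2 .
$$

The first quantity measures how far apart the reconstructions of positive pairs are. The second is a soft count of slowly mixing modes, and it is small for well-connected graphs.

**Theorem 6.** *Let $k\ge N$ and let $(f,h)$ be an exact minimizer. Identify views that have the same value of $h$. Then there is a pair $(\mathcal A,\tau)$ such that:*

*(a) $\sqrt r f$ minimizes $\mathcal L_{\mathcal A,\tau}$ over all encoders, without constraints;*

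*(b) $\mathrm{len}(\mathcal A,\tau)\le2/L$;*

*(c) $(\mathcal A,\tau)$ minimizes $\mathrm{slow}$ among all pairs whose $\mathrm{len}$ is no larger.*

The edge weights are the Lagrange multipliers of (2). Masking determines which views have close reconstructions, and U-MPT chooses the best-connected graph within the resulting length budget. Two views can form a positive pair even if they never share a masked target.

## 6 Further Theoretical Analysis

We now examine the ingredients of the guarantee. Section 6.1 separates the roles of masking and uniformity. Section 6.2 removes the Lipschitz condition on the decoder, and Section 6.3 considers features of unit length.

### 6.1 Masking and Uniformity Are Both Needed

Let $z$ be uniform on $\{\pm1\}^d$, with $d\ge2$. An image has $K$ patches, each a copy of $z$ with every bit flipped independently with probability $1/4$. A uniformly random set of $n_1<K$ patches is visible, and the loss is pixel-wise.

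**Theorem 7.** *Let $0<\varepsilon\le1$, $L=d/\varepsilon$, $\lambda=1/(4L)$, $n_1\ge8\ln(16L)$ and $k=dK\ge48\cdot2^d/\varepsilon^2$.*

*(a) Every U-MPT minimizer has mean-classifier error at most $55\varepsilon$ for every binary label that is a function of $z$.*

*(b) Without the uniformity term, there is a minimizer on which every affine classifier has error at least $\frac12-\frac1{2\sqrt d}$ for the label $\prod_iz_i$.*

*(c) The same failure occurs if uniformity is kept and the model reconstructs the unmasked image. The failing minimizer has perfectly isotropic features.*

*Theoretical Insights.* Masking averages out the noise that is private to each patch, which makes the linear dimension independent of $K$. Uniformity then fills the available width with functions of $z$. Without masking, the noise already supplies enough directions to minimize the uniformity term. Part (c) shows that the absence of dimensional collapse alone guarantees nothing.

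### 6.2 Extension to Deep Encoders with General Decoders

The limit on the features can also come from a penalty on the encoder. Let $\Omega\ge0$ be a complexity measure on vector-valued maps that satisfies

$$
\Omega(Au)\le\|A\|_{\rm op}^2\,\Omega(u),\qquad\Omega((u,u'))\le\Omega(u)+\Omega(u') \tag{4}
$$

for all matrices $A$. Examples include the squared Lipschitz constant in any metric and the alignment loss of any augmentation. Another is the infimum of $\prod_i\|W_i\|_{\rm op}^2$ over ReLU networks that compute $u$, with a fixed depth of at least two and arbitrary widths.

Let $\mathcal R(f)$ be the best value of an arbitrary pretraining loss over a decoder class that is closed under linear maps of its input.

**Theorem 8.** *Let $\beta\ge0$, and let $f$ be a local minimizer of $\mathcal R+\lambda U+\beta\Omega$ among maps $\mathcal X\to\mathbb R^k$ with $\|f\|=1$. Suppose $\operatorname{rank}\Sigma\le k-c$ and $\Omega(f)>0$. Then for every $Y\in\mathbb R^c$ with $|Y|\le 1$ and every $\varphi:\mathcal X\to\mathbb R^c$,*

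$$
\|Y-s_f\|\le\|Y-\varphi\|+\sqrt{\Omega(\varphi)/\Omega(f)} .
$$

Here $\varphi$ can be any network, including a fine-tuned one. The probe matches it whenever its complexity is small compared with that of the encoder.

### 6.3 Per-Sample Normalization

In this subsection, we replace $\|f\|=1$ in (2) by $|f(x)|=1$ for all $x$.

**Theorem 9.** *Let $(f,h)$ be an exact minimizer under per-sample normalization, with $\lambda\le1/L$, and let $Y$ be one-hot.*

*(a) Suppose $\operatorname{rank}\Sigma\le k-c-2$. Let $v$ be a leading eigenfunction of $T$, and put $v_{\max}=\max_x|v(x)|$. For every $a\in(0,1]$ and every $\ell$-Lipschitz $\psi$, some linear classifier has error at most*

$$
\Pr\big(v(x)<a\,v_{\max}\big)+\frac4{a^2}\Big(\|Y-\psi\circ h^\star\|+\frac{2\ell}{\sqrt L}\Big)^2 .
$$

*(b) Suppose $k\ge N$, the label is a function of $x$, and $|h(x)-h(x')|^2>2/L$ whenever the labels differ. Then different classes have orthogonal features, and some linear classifier has zero error.*

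The additional term in (a) can be measured without labels. We do not know whether it can be removed in general.

## 7 A Theory Inspired Strategy that Attains the Minimax Risk

A larger $L$ reduces the approximation error, but it can raise the stable rank and hence the number of labels that the probe needs. We show that the stable rank alone balances these two effects optimally.

Let $\Psi$ be the set of 1-Lipschitz maps from $\mathbb R^D$ to the unit ball of $\mathbb R^c$. A learner receives $n$ independent samples

$$
x_i\sim\mu,\qquad Y_i=\psi(h^\star(x_i))+\zeta_i,\qquad\zeta_i\sim\mathcal N(0,I_c/c),
$$

with the noise independent of the views. The minimax risk is

$$
R_n=\inf_{\hat s}\sup_{\psi\in\Psi}\mathbb E\|\hat s-\psi\circ h^\star\|^2 .
$$

The infimum is over all learners, which may know $\mu$ and $h^\star$. In particular, it includes every procedure that pretrains on unlabeled data and then fine-tunes.

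*The Doubling Rule.* For $L=1,2,4,\dots$, compute a $\delta$-minimizer with $\lambda=1/(4L)$, $k\ge8cn^2$ and $\delta\le\lambda/(4n^2)$. Stop at the first value $L_n$ for which $rL>n$. If $L_n=1$, predict zero. Otherwise, take $f$ and $r$ from the preceding round and predict

$$
\hat s(x)=\frac rn\sum_{i=1}^nY_i\,f(x_i)^\top f(x).
$$

Since $r\ge1$, the rule uses at most $\log_2n+2$ rounds.

**Theorem 10.** *Let $\Gamma=2+8\ln(8N)/c$. For every data distribution, every masking strategy and every $n\ge1$,*

$$
\frac1{1700\,\Gamma L_n}\le R_n\le\sup_{\psi\in\Psi}\mathbb E\|\hat s-\psi\circ h^\star\|^2\le\frac{22}{L_n}.
$$

When $c\ge\ln(8N)$, we have $\Gamma\le10$. Then no learner improves on the worst-case risk of the U-MPT probe by more than a universal constant, on any distribution. In this case the label-free number $1/L_n$ also determines the best achievable risk up to constants. For fewer outputs, the factor is $O(1+\ln N/c)$.

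## 8 Conclusion

We showed that the uniformity term in masked pretraining makes Lipschitz heads on the Bayes reconstruction available to a linear probe. The useful features have near-optimal dimension, their stable rank tunes the probe to a near-minimax risk, and at full width they solve a contrastive problem on an optimal graph.

These results concern minimizers of the population objective. They do not address training dynamics or the amount of unlabeled data, and the linear dimension can be large. Two cases remain open: an unconditional guarantee under per-sample normalization, and a guarantee when the upper Lipschitz constant of the decoder is also limited to $L$.

## Appendix A. Proofs

We use Kirszbraun's theorem (Kirszbraun, 1934): a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Projection onto a closed convex set is 1-Lipschitz. We write $T_u$ for the operator associated with features $u$. Thus $T_{(u,u')}=T_u+T_{u'}$, $\operatorname{tr}T_u=\|u\|^2$ and $\operatorname{tr}(TT_u)=\langle u,Tu\rangle$.

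### A.1 Proof of Proposition 1

For (a), let $q(x)$ be the point of the set nearest to $h^\star(x)$, and let $V$ consist of the functions of $q$. Then $\|\psi\circ h^\star-\psi\circ q\|^2\le\varepsilon$.

For (b), let $V$ be spanned by the first $J$ eigenfunctions, and put $\varphi=\psi\circ h^\star$. Expanding in eigenfunctions gives

$$
(1-\nu_{J+1})\|\varphi-P_V\varphi\|^2\le\tfrac12\mathbb E|\varphi(x)-\varphi(x^+)|^2\le\varepsilon(1-\nu_{J+1}).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

Put $p=\|\varphi\|^2$ and

$$
\Delta=p-r\langle\varphi,T\varphi\rangle-\ell^2/L\le1 .
$$

We must show $\Delta\le\xi$. We may assume $\Delta>0$. We may also assume $k>c$, since otherwise $\xi\ge2$.

Rotate $f$ so that its coordinates are orthogonal with $\|f_i\|^2=\kappa_i$. Set

$$
\theta=\sum_{i>k-c}\kappa_i\le\frac ck,\qquad t=\frac{\kappa\Delta}2,\qquad b=t\Big(p-\frac{\ell^2}L\Big)-\theta .
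$$

If $b<0$, then $\theta>t\Delta=\kappa\Delta^2/2$. Hence $\Delta^2<2cr/k$, and we are done.

Otherwise $0\le b\le t\le\kappa/2$. Define

$$
f_0=\big(\sqrt{1-b/\kappa}\,f_1,\ f_2,\dots,f_{k-c}\big),\qquad f'=(f_0,\sqrt t\,\varphi).
$$

The map $f'$ has width $k$, and

$$
Z:=\|f'\|^2=1-b-\theta+tp=1+t\ell^2/L .
$$

Since $f_0$ is the image of $f$ under a linear contraction,

$$
|f'(x)-f'(x')|^2\le(L+t\ell^2)|h(x)-h(x')|^2=LZ|h(x)-h(x')|^2 .
$$

Thus $(f'/\sqrt Z,h)$ is admissible.

We have $Z\ge1$, $T_{f_0}\preceq T$, $U(f_0)\le U(f)-2\kappa b+b^2$ and $U(\varphi)\le p^2$. Therefore

$$
\begin{aligned}
U(f'/\sqrt Z)-U(f)&\le-2\kappa b+b^2+2t\langle\varphi,T\varphi\rangle+t^2p^2\\
&=-2\kappa t\Delta+2\kappa\theta+b^2+t^2p^2 .
\end{aligned}\tag{5}
$$

As $b\le t$ and $p\le1$, the right side is at most $-\kappa^2\Delta^2/2+2\kappa\theta$. The left side is at least $-\delta/\lambda$, because $h$ is unchanged. Hence $\Delta^2\le4r\theta+2r^2\delta/\lambda\le\xi^2$. $\blacksquare$

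### A.3 Proof of Theorem 3

A constant unit vector together with $h^\star$ is an admissible pair with $U=1$. Comparing with this pair and using (1) gives

$$
\|h-h^\star\|^2\le\lambda+\delta. \tag{6}
$$

Let $\bar Y=\mathbb E[Y\mid x]$ and $B=I-rT$. Then $s_f=rT\bar Y$, so

$$
\|Y-s_f\|^2=\|Y-\bar Y\|^2+\|B\bar Y\|^2 .
$$

For any $\varphi$, the relation $0\preceq B\preceq I$ gives $\|B\bar Y\|\le\|\bar Y-\varphi\|+\langle\varphi,B\varphi\rangle^{1/2}$. Also, $\|Y-\varphi\|^2=\|Y-\bar Y\|^2+\|\bar Y-\varphi\|^2$. The triangle inequality in $\mathbb R^2$ now yields

$$
\|Y-s_f\|\le\|Y-\varphi\|+\langle\varphi,B\varphi\rangle^{1/2}. \tag{7}
$$

Projecting $\psi$ onto the unit ball increases neither $\ell$ nor its error, so we may assume $|\psi|\le1$. Take $\varphi=\psi\circ h$. By (6),

$$
\|Y-\varphi\|\le\|Y-\psi\circ h^\star\|+\ell/\sqrt L .
$$

By Lemma 2, the last term of (7) is at most $\ell/\sqrt L+\sqrt\xi$. $\blacksquare$

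### A.4 Admissible Pairs and Decoders

*The Infimum Is Unchanged.* Let $(f,h)$ be admissible. Choose a linear contraction $A:\mathbb R^D\to\mathbb R^k$ that is injective on the finite set $h(\mathcal X)$. For small $\eta>0$, the map $(1-\eta)f+\eta Ah$ satisfies the Lipschitz condition in (2), and its norm lies in $[1-2\eta,1]$. Adding a constant vector of length at most $2\sqrt\eta$, in the direction of its mean, restores norm one. If the mean is zero, any direction works.

When $h(x)\ne h(x')$, the difference of the new features is affine in $\eta$ and nonzero at $\eta=1$. It therefore vanishes for at most one $\eta$. Hence $h$ is a function of the new features for all small $\eta>0$, and these features converge to $f$.

*Two-Sided Decoders.* Suppose we also require $|h(x)-h(x')|^2\le L'|f(x)-f(x')|^2$, where $L'\ge1$. Then Theorem 3 holds for $\delta$-minimizers of this smaller class with

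$$
\xi^2=\frac{4(c+D+1)r}k+2r^2\Big(\frac\delta\lambda+\frac1{L'}\Big).
$$

If $k\le c+D+1$, this follows from (7) with $\varphi=0$. Otherwise, write $\tilde h=(h,\sqrt{1-\|h\|^2})$. The encoder formed in this way from $h^\star$ gives (6).

In Appendix A.2, delete $c+D+1$ coordinates instead of $c$, and use the competitor

$$
\big(\sqrt{1-1/L'}\,f'/\sqrt Z,\ \tilde h/\sqrt{L'}\big).
$$

It has norm one and satisfies both Lipschitz conditions. By convexity of the squared Hilbert–Schmidt norm, its uniformity is at most $U(f'/\sqrt Z)+1/L'$. The rest of the proof is unchanged. $\blacksquare$

### A.5 Proofs of Theorem 4 and Corollary 5

By (2), the map $h(x)\mapsto f(x)$ is well defined and extends to a $\sqrt L$-Lipschitz map $F$. Put $\tilde f=F\circ h^\star$. By (6),

$$
\|\tilde f-f\|\le\sqrt{L(\lambda+\delta)}\le\sqrt5/4<0.56. \tag{8}
$$

Let $V$ attain $M=M(1/(16L))$. Then $\|\tilde f-P_V\tilde f\|\le1/4$, so $\|f-P_Vf\|\le0.81$. It follows that

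$$
\tfrac13\le1-0.81^2\le\|P_Vf\|^2=\operatorname{tr}(P_VT)\le M\kappa .
$$

This proves $r\le3M$, and the conditions on $k$ and $\delta$ give $\xi\le\varepsilon$.

A classification error forces $|Y-s_f(x)|^2\ge1/2$. Inequality (3) follows from Theorem 3 and the bound $(a_1+a_2+a_3)^2\le3\sum_i a_i^2$.

For the last claim, let $P$ project onto the eigenfunctions with $\kappa_i\ge\kappa/2$. There are at most $2r\le6M$ of them, and $I-P\preceq2B$. With $\varphi$ as in Appendix A.3, Lemma 2 gives $\|\varphi-P\varphi\|\le\sqrt2(\ell/\sqrt L+\sqrt\varepsilon)$. Take $s=P\varphi$.

For Corollary 5(a), send $A_j$ to the $j$-th basis vector. This map is $(\sqrt2/\gamma)$-Lipschitz. Extend it and project onto the probability simplex. The resulting head has squared error at most $2\alpha$, so (3) applies.

For Corollary 5(b), let $y_1(x)$ and $y_2(x_2)$ be the two predictors. Here $h^\star(x)=(\sqrt{\Pr(x_2\mid x)})_{x_2}$. Let $\psi(u)_j$ be the norm of $u$ restricted to the coordinates with $y_2(x_2)=j$. This head is 1-Lipschitz, and $\psi(h^\star(x))_j=\sqrt{\pi_j(x)}$ with $\pi_j(x)=\Pr(y_2=j\mid x)$. Hence

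$$
\|Y-\psi\circ h^\star\|^2=2\,\mathbb E\big(1-\sqrt{\pi_y}\big)\le2\,\mathbb E(1-\pi_y)\le2\Pr(y\ne y_1)+2\Pr(y_1\ne y_2)\le6\alpha .
$$

Apply (3). $\blacksquare$

### A.6 Proof of Theorem 6

By (2), $f$ agrees on the identified views. Since $k\ge N$, every positive semidefinite operator is $T_u$ for some encoder $u$. Thus $T$ minimizes $\frac12\|T\|_{\rm HS}^2$ over $T\succeq0$ subject to (2), and these constraints are affine in $T$. The operator of a constant feature, mixed with a small multiple of the identity, is strictly feasible.

By Slater's condition, there are multipliers $a\in\mathbb R$ and $w_{xx'}\ge0$ such that $T$ minimizes

$$
\tfrac12\|T\|_{\rm HS}^2-\operatorname{tr}((aI-\Lambda)T)
$$

over $T\succeq0$. Here $\langle u,\Lambda u\rangle=\sum_{\{x,x'\}}w_{xx'}|u(x)-u(x')|^2$, and $w_{xx'}>0$ only when the corresponding constraint is tight. Hence $T=(aI-\Lambda)_+$. Since $\Lambda\succeq0$, $\Lambda1=0$ and $T\neq0$, we have $a=\kappa$.

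Take $\tau$ large. Put $\mathcal A(x,x')=w_{xx'}/(\kappa\tau)$ for $x\ne x'$, and fill the diagonal so that the marginals are $\mu$. Then $r\Lambda$ has eigenvalues $\tau(1-\nu_i)$, and

$$
\mathcal L_{\mathcal A,\tau}(u)=\|T_u-(I-r\Lambda)\|_{\rm HS}^2-\|I-r\Lambda\|_{\rm HS}^2 .
$$

The minimum is attained at $T_u=(I-r\Lambda)_+=rT$, which proves (a). The same identity shows that $\min\mathcal L_{\mathcal A',\tau'}=-\mathrm{slow}(\mathcal A',\tau')$ for every pair $(\mathcal A',\tau')$.

Since the constraints are tight on the edges,

$$
\mathrm{len}(\mathcal A,\tau)=\frac{2r}L\operatorname{tr}(\Lambda T)=\frac{2r}L\big(\kappa-U(f)\big)\le\frac2L .
$$

This proves (b).

For (c), let $u=\sqrt rf$. By (2), the alignment term of $\mathcal L_{\mathcal A',\tau'}(u)$ is at most $rL\,\mathrm{len}(\mathcal A',\tau')$, with equality for $(\mathcal A,\tau)$. If $\mathrm{len}(\mathcal A',\tau')\le\mathrm{len}(\mathcal A,\tau)$, then

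$$
-\mathrm{slow}(\mathcal A',\tau')\le\mathcal L_{\mathcal A',\tau'}(u)\le\mathcal L_{\mathcal A,\tau}(u)=-\mathrm{slow}(\mathcal A,\tau).\qquad\blacksquare
$$

### A.7 Proof of Theorem 8

All three terms of the objective are invariant under rotations of $f$. Use the construction of Appendix A.2 with $L=\Omega(f)$, $\ell^2=\Omega(\varphi)$ and a small $t>0$. The rank assumption gives $\theta=0$.

Suppose $\Delta>0$, so that $0<b<\kappa$ for small $t$. By (4),

$$
\Omega(f'/\sqrt Z)\le(L+t\ell^2)/Z=\Omega(f).
$$

The encoder $f$ is a linear image of $f'$, so $\mathcal R$ does not increase. By (5), $U$ changes by at most $-2\kappa t\Delta+O(t^2)$, which is negative. Since $f'/\sqrt Z\to f$ as $t\to0$, this contradicts local minimality. Thus $\Delta\le0$, and (7) proves the theorem.

It remains to check (4) for ReLU networks. The first inequality follows by multiplying the last layer by $A$. For the second, use positive homogeneity to give all layers except the first operator norm at most one. Stack the two first layers and combine the later layers block-diagonally. The squared norm of the stacked layer is at most the sum of the two squared norms. $\blacksquare$

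### A.8 Proof of Theorem 9

(a) Normalize $\|v\|=1$, and rotate to principal coordinates with $f_1=\sqrt\kappa\,v$. The map $\iota(z)=(z,1)/|(z,1)|$ is 1-Lipschitz. Put $\varphi=\iota\circ\psi\circ h$, which takes values on the unit sphere. For small $t>0$, let $\eta=tv_{\max}^2\ell^2/L$ and

$$
f'=\Big(\sqrt{1-\eta}\,\big(\sqrt{1-t/\kappa}\,f_1,\ f_2,\dots,f_{k-c-2},\ \sqrt t\,v\varphi\big),\ \sqrt\eta\Big).
$$

Then $|f'(x)|=1$. We have the identity

$$
|v(x)\varphi(x)-v(x')\varphi(x')|^2=(v(x)-v(x'))^2+v(x)v(x')|\varphi(x)-\varphi(x')|^2 .
$$

It shows that the squared Lipschitz constant of $f'$ with respect to $h$ is at most $(1-\eta)(1+\eta)L\le L$.

By optimality, the derivative of $U(f')$ at $t=0$ is nonnegative. This means

$$
\kappa-\langle v\varphi,T(v\varphi)\rangle\le\frac{v_{\max}^2\ell^2}L\big(\langle1,T1\rangle-U(f)\big)\le\kappa\frac{v_{\max}^2\ell^2}L .
$$

Thus $s=rT(v\varphi)$, which is linear in $f$, satisfies $\|v\varphi-s\|\le v_{\max}\ell/\sqrt L$. Inequality (6) still holds, so

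$$
\|v\,\iota(Y)-s\|\le v_{\max}\big(\|Y-\psi\circ h^\star\|+2\ell/\sqrt L\big).
$$

Classify by the largest of the first $c$ coordinates of $s$. Where $v\ge av_{\max}$, an error forces $|v\,\iota(Y)-s|^2\ge a^2v_{\max}^2/4$. Markov's inequality proves (a).

(b) Identify views with equal $h$. Set all inner products between different classes to zero. The Gram matrix remains positive semidefinite and feasible, because the affected squared distances become $2$. Unless those inner products were already zero, $U$ strictly decreases. Hence the classes are orthogonal, and all constraints between classes are slack.

As in Appendix A.6, we get $T=(Q-\Lambda)_+$, where $Q$ is now a diagonal matrix of multipliers. No edge of $\Lambda$ joins two classes. On each connected component $C$, the matrix $Q-\Lambda$ is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its leading eigenfunction $v_C$ is strictly positive on $C$.

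The corresponding eigenvalue is positive, since $|f|=1$ implies that $T$ does not vanish on $C$. Therefore $v_C$, extended by zero, lies in the range of $T$ and is linear in $f$. Give class $j$ the score $\sum_Cv_C$, summed over its components. This score is positive on class $j$ and zero elsewhere. $\blacksquare$

### A.9 Proof of Theorem 10

*Upper Bound.* If $L_n=1$, the risk is at most one. Otherwise, the preceding round has $L=L_n/2$ and $rL\le n$. The choices of $k$ and $\delta$ give $\xi\le r/n\le1/L$.

The mean of $\hat s$ is the mean probe for the target $\psi\circ h^\star$. By Theorem 3, its squared bias is at most $9/L$. Since $\mathbb E[|Y_1|^2\mid x_1]\le2$, its variance is at most

$$
\frac{r^2}n\,\mathbb E\big[|Y_1|^2f(x_1)^\top\Sigma f(x_1)\big]\le\frac{2r^2}n\operatorname{tr}\Sigma^2\le\frac{2r}n\le\frac2L .
$$

The risk is therefore at most $11/L=22/L_n$.

*Lower Bound.* We build hard tasks from the features of the last round, where $L=L_n$ and $n\kappa<L$.

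*Step 1: many weak Lipschitz functions.* Take $\tilde f$ from (8), so that $\|\tilde f\|\le1.56$, and rotate it to have orthogonal coordinates. Let $V$ be the span of the coordinates whose squared norm exceeds $16\kappa$. Then $\kappa\dim V\le1.56^2/16<0.153$, and hence

$$
\|f-P_Vf\|\ge\sqrt{1-0.153}>0.92 .
$$

Let $u=(u_1,\dots,u_J)$ collect the remaining nonzero coordinates. By (8), $\|u\|=\|\tilde f-P_V\tilde f\|\ge0.36$. We conclude that

$$
\|u\|^2\ge\tfrac18,\qquad\|u_j\|^2\le16\kappa,\qquad|u(x)-u(x')|^2\le L|h^\star(x)-h^\star(x')|^2 .
$$

Since $h^\star$ lies in the unit ball, also $|u(x)|\le1.56+2\sqrt L\le4\sqrt L$.

*Step 2: random tasks.* Let $G$ be uniform on $\{\pm1\}^{c\times J}$. Put $\varphi_G=aGu$, where $a^2=1/(16c\Gamma L)$. For every $G$,

$$
\|\varphi_G\|^2=S:=\frac{\|u\|^2}{16\Gamma L}\ge\frac1{128\Gamma L}.
$$

Call $G$ good if $|Gz|^2\le c\Gamma|z|^2$ for all values $z=u(x)$ and all differences $z=u(x)-u(x')$. Up to sign, there are at most $N^2$ such vectors.

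For a row $G_i$, a unit vector $z$ and a standard Gaussian $\omega$,

$$
\mathbb Ee^{(G_iz)^2/4}=\mathbb Ee^{\omega G_iz/\sqrt2}\le\mathbb Ee^{\omega^2/4}=\sqrt2 .
$$

By Markov's inequality and a union bound, $G$ fails to be good with probability at most $N^22^{c/2}e^{-c\Gamma/4}\le1/64$.

For good $G$, the map $\varphi_G$ takes values in the unit ball and is 1-Lipschitz in $h^\star$. Extending and projecting gives $\varphi_G=\psi\circ h^\star$ for some $\psi\in\Psi$.

*Step 3: the signs cannot be learned.* Flipping $G_{ij}$ changes the law of the sample by Kullback–Leibler divergence

$$
2nca^2\|u_j\|^2\le\frac{2n\kappa}{\Gamma L}\le1 .
$$

By Pinsker's inequality, every guess of $G_{ij}$ is wrong with probability at least $(1-1/\sqrt2)/2>1/7$.

Now fix a learner, and project its output onto the ball $\{s:\|s\|^2\le S\}$. This does not increase its loss for any $G$, and it bounds that loss by $4S$. The functions $e_iu_j$, where $e_i$ are the basis vectors of $\mathbb R^c$, are orthogonal. If the coefficient of the output along $e_iu_j$ does not have the sign $G_{ij}$, this direction contributes at least $a^2\|u_j\|^2$ to the loss.

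Summing over $i$ and $j$, the expected loss is at least $S/7$. The matrices that are not good contribute at most $S/16$. Hence some good $G$ has risk at least

$$
\frac S7-\frac S{16}\ge\frac S{13}\ge\frac1{1700\,\Gamma L}.\qquad\blacksquare
$$

## Appendix B. Analysis of the Toy Model

In this section, we prove Theorem 7.

(a) Let $\hat z=\mathbb E[z\mid x]$. The Bayes reconstruction consists of $K-n_1$ copies of $\hat z/2$, divided by $\sqrt{d(K-n_1)}$. Let $h_z$ be the same vector with $z$ in place of $\hat z$. Then $|h_z-h_{z'}|^2\ge1/d$ for $z\ne z'$.

By Hoeffding's inequality, majority vote recovers each $z_i$ except with probability $e^{-n_1/8}$. The conditional mean has no larger squared error than this vote, so

$$
\|h^\star-h_z\|^2=\frac{\mathbb E|\hat z-z|^2}{4d}\le e^{-n_1/8}\le\frac1{16L}.
$$

Proposition 1 gives $M\le2^d$. The map sending $h_z$ to the one-hot label of $z$ extends to a head with $\ell^2=2d$ and squared error at most $2d/(16L)=\varepsilon/8$. By (3), the classification error is at most $(3/4+48+6)\varepsilon\le55\varepsilon$.

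(b) Take $h=h^\star$. Let $f$ consist of $\hat z/(2\sqrt d)$, one constant coordinate that makes $\|f\|=1$, and zeros. The decoder is an isometry, and the pair minimizes the reconstruction loss.

(c) Now $x\in\{\pm1\}^{dK}$ is the whole image, and $C=\mathbb E xx^\top\succeq\frac34I$. Take $h=x/\sqrt{dK}$ and $f=C^{-1/2}h$. This pair is admissible because $L\ge4/3$. Its reconstruction loss is zero and $\Sigma=I/k$, so it minimizes both terms of the objective.

It remains to prove the error bound in (b) and (c). Condition on the mask and the bit flips, which are independent of $z$. In (c), $f$ is then linear in $z$. In (b), $\hat z_i$ is an odd function of the visible copies of $z_i$, so it equals $z_i$ times a constant. In both cases, an affine classifier becomes a halfspace $H:\{\pm1\}^d\to\{\pm1\}$.

Let $\partial_iH=(H|_{z_i=1}-H|_{z_i=-1})/2$. A halfspace is monotone or antimonotone in each variable, so for every $i$,

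$$
\Big|\mathbb E\,H\prod_jz_j\Big|\le\mathbb E|\partial_iH|=|\mathbb E\,Hz_i| .
$$

By Bessel's inequality, the smallest right side is at most $1/\sqrt d$. The error is therefore at least $\frac12-\frac1{2\sqrt d}$. $\blacksquare$
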